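\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title{A Short Proof of Asymptotic Normality\\ for the Value of Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
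\maketitle

\begin{abstract}
In this paper, we give a short proof of the central limit theorem of Whitehouse, Brunskill, and Syrgkanis for the \textit{value of policy improvement} in adaptive experiments. The difficult step in that theorem is to show that weighted empirical welfare maximization has expected regret $o(n^{(\alpha-1)/2})$ when propensities decay like $t^{-\alpha}$. The original proof develops two chaining inequalities for martingales and combines them through a uniform integrability argument. We observe that the weighted objective is the conditional expectation of an unweighted sum over an i.i.d.\ sample, obtained from the data by rejection sampling. Jensen's inequality therefore removes the adaptivity and the decaying propensities in one step. Textbook i.i.d.\ bounds and a deterministic inequality finish the proof. The argument covers every $\alpha\in[0,1)$, allows non-unique optimal policies, and does not need the policy class to be closed.
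\end{abstract}

\section{Introduction}

After running a contextual bandit, an analyst may want to know how much could be gained by replacing a baseline policy $q$ with the best policy in a class $\Pi$. If $X$ denotes a unit's covariates and $Y(a)$ its potential outcome under treatment $a\in\calA$, this gain is the \textit{value of policy improvement}
\[
\theta^\ast:=\sup_{\pi\in\Pi}V(\pi)-V(q),\qquad V(\pi):=\E\Big[\sum_{a\in\calA}\pi(a\mid X)Y(a)\Big].
\]
Inference on $\theta^\ast$ has to cope with dependent observations, with propensities as small as $t^{-\alpha}$ in round $t$, and with ties among optimal policies. \citet{wbs}, henceforth WBS, prove that a sequential inverse propensity weighted (IPW) estimator is nevertheless asymptotically normal for every $\alpha<1$.

Their estimator evaluates learned policies, so its bias is an average of regrets. The standard error has order $n^{(\alpha-1)/2}$, and so does the worst-case regret. The substance of the theorem is that, for each fixed distribution, the \textit{expected} regret has strictly smaller order. WBS first obtain this rate in probability, from a localized chaining bound for martingales. They then pass to expectations by proving uniform integrability, which takes a second chaining bound, this time for tail probabilities. Both chains are stopped at finite depth, and each leaves a remainder that needs its own analysis.

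\subsection{Our Contributions}

We prove the main theorem of WBS (their Theorem 4.1), including the regret bound behind it (their Theorem 5.1), without any concentration or maximal inequality for martingales. Two observations make this possible.

\begin{itemize}
\item \textbf{A reduction to i.i.d.\ data.} Let $w_t$ be the lower bound on the propensities in round $t$. The policy learner gives that round the weight $w_t/p_t(A_t\mid X_t)$, which lies in $[0,1]$. Read this weight as the probability of keeping the observation. The kept observations are then \textit{exactly} i.i.d.\ draws from a uniformly randomized experiment, and averaging over the coin flips returns the weighted sum. By Jensen's inequality, expected suprema for the adaptive data are bounded by those for i.i.d.\ data (Lemma~\ref{lem:thin}). The coins appear only in the proof, and the estimator is unchanged.
\item \textbf{A basic inequality that can be integrated.} We bound the regret, for every realization of the data, by the oscillation of the estimation error at one fixed scale plus a multiple of its \textit{square} at finitely many fixed policies (Lemma~\ref{lem:basic}). Taking expectations gives the rate directly.
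\end{itemize}

No result of WBS is used. We quote only symmetrization, two standard properties of VC classes, Dudley's bound for Rademacher sums, and the martingale central limit theorem. The only chaining is the classical one inside Dudley's bound, which WBS also quote.

\section{Related Work}

Table~\ref{tab:compare} compares our argument with that of WBS, the only earlier proof of the theorem that we know of. We draw on three lines of work.

\begin{table}[ht]
\centering
\small
\caption{The two proofs of the regret bound. Appendix letters refer to WBS.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Task & WBS & This paper\\
\midrule
Local fluctuations & Truncated chaining with Freedman's inequality, and a combinatorial bound on the remainder (App.~F.2) & Jensen's inequality and the i.i.d.\ entropy bound (Lemmas~\ref{lem:thin} and~\ref{lem:iid})\\
\midrule
Localization & Compactness, consistency, and slowly shrinking radii (App.~D) & One finite partition (Lemma~\ref{lem:basic})\\
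\midrule
Passing to expectations & A second martingale chaining bound, tail integration, and uniform integrability (Apps.~F.1 and~D.1) & The variance of the estimated value of a fixed policy\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Inference on Optimal Values}
Learning a policy on past data, evaluating it on the next unit, and weighting by an inverse standard deviation is the method of \citet{lvdl}. The decomposition of its error into a martingale and a regret term also goes back to them. \citet{cesaro} explain why rates in probability do not suffice for the regret term, whereas rates in expectation do. Our deduction of normality from the regret bound is a condensed form of the one in WBS, and we claim no new idea there.

\paragraph{Policy Learning}
\citet{bibaut} and \citet{zhan} prove regret bounds of order $n^{(\alpha-1)/2}$ for bandit data using sequential empirical process theory. The weighting studied here is from the latter paper. For i.i.d.\ data and a fixed distribution, \citet{lc} obtain regret $o_\P(n^{-1/2})$ over Donsker classes that need not be closed; see also \citet{kolt}. \citet{hx} obtain expected excess risk $o(n^{-1/2})$ for i.i.d.\ binary classification with VC classes. These works rely on the principle that a nearly optimal rule lies close to essentially optimal ones, so that only local fluctuations matter. Lemma~\ref{lem:basic} puts their principle in a form suited to taking expectations.

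\paragraph{Rejection Sampling}
\citet{zla} use rejection sampling to turn weighted learning problems into unweighted ones, and \citet{li} and \citet{dudik} use it to evaluate bandit algorithms from logs. Integrating out the uniform variables of a rejection sampler is the Rao--Blackwellization of \citet{cr}. The comparison of a $[0,1]$-valued variable with a Bernoulli variable under convex functions appears in \citet{hoeffding}. In smoothed online learning, \citet{hrs} and \citet{block} use an upper bound on conditional densities to embed adaptive data in a larger i.i.d.\ sample. We use a lower bound to extract a smaller one. Our contribution is to notice that these devices fit weighted welfare maximization exactly, and that they replace its martingale analysis.

\section{Background and Notation}

\paragraph{Assumptions for Identification}
The treatment set $\calA$ has $K<\infty$ elements. Unit $t$ is $W_t=(X_t,(Y_t(a))_{a\in\calA})$, with $X_t\in\calX$. We observe $Z_t=(X_t,A_t,Y_t)$ and set $\calF_t:=\sigma(Z_1,\dots,Z_t)$. The assumptions are numbered as in WBS.

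\begin{ass}\label{ass:obs}
The $W_t$ are i.i.d.\ copies of $W=(X,(Y(a))_{a\in\calA})$, and $Y_t=Y_t(A_t)$. Given $X_t$ and $\calF_{t-1}$, the treatment $A_t$ has law $p_t(\cdot\mid X_t)$ and is independent of $(W_s)_{s\ge t}$. The kernel $p_t$ is known and determined by $\calF_{t-1}$.
\end{ass}

The class $\Pi$ consists of maps $\pi:\calX\to\calA$, and we write $\pi(a\mid x):=\1\{\pi(x)=a\}$. The baseline $q(a\mid x)$ is any function with values in $[0,1]$. Put
\[
V^\ast:=\sup_{\pi\in\Pi}V(\pi),\qquad \Reg(\pi):=V^\ast-V(\pi),\qquad d(\pi,\rho):=\P\big(\pi(X)\ne\rho(X)\big)^{1/2},
\]
and define the IPW scores
\[
\wt Y_t(\pi):=\frac{\pi(A_t\mid X_t)Y_t}{p_t(A_t\mid X_t)},\qquad \wt Y_t(\pi,q):=\wt Y_t(\pi)-\wt Y_t(q).
\]
Like WBS, we take the measurability of suprema and maximizers for granted.

\paragraph{Assumptions for Estimation}
We use four further conditions.

\begin{ass}\label{ass:vc}
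The class $\calD:=\{x\mapsto\1\{\pi(x)\ne\rho(x)\}:\pi,\rho\in\Pi\}$ has VC dimension at most $v$, where $1\le v<\infty$.
\end{ass}

\begin{ass}\label{ass:bdd}
Each $Y(a)$ takes values in $[0,1]$.
\end{ass}

\begin{ass}\label{ass:floor}
For some $c>0$ and $\alpha\in[0,1)$, almost surely $\min_a p_t(a\mid X_t)\ge w_t:=ct^{-\alpha}$ for all $t$.
\end{ass}

\begin{ass}\label{ass:var}
For some $c_\sigma>0$, almost surely $\sigma_t^2(\pi):=\mathrm{Var}(\wt Y_t(\pi,q)\mid\calF_{t-1})\ge c_\sigma t^\alpha$ for all $t$ and all $\pi\in\Pi$.
\end{ass}

WBS assume in addition that $\Pi$ is closed, that $\mathrm{Var}(Y(a)\mid X)$ is bounded below, and that $\min_a p_t(a\mid X_t)=O(t^{-\alpha})$. The last two conditions help to verify Assumption~\ref{ass:var} in examples. We use none of the three.

Let $Q$ be the law of $(X,A,Y(A))$ on $\calZ:=\calX\times\calA\times[0,1]$, where $A$ is uniform on $\calA$ and independent of $W$. Write $Qh:=\int h\,dQ$. By Assumption~\ref{ass:obs} and induction on $t$, the sequence $(W_s)_{s\ge t}$ is independent of $\calF_{t-1}$. Averaging first over $A_t$ and then over $W_t$ gives, for bounded $h$,
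\begin{equation}\label{eq:ipw}
\E\Big[\frac{h(Z_t)}{p_t(A_t\mid X_t)}\,\Big|\,\calF_{t-1}\Big]
=\E\Big[\sum_{a\in\calA}h(X_t,a,Y_t(a))\,\Big|\,\calF_{t-1}\Big]=K\,Qh.
\end{equation}
The same holds if $h$ is chosen on the basis of $\calF_{t-1}$.

\paragraph{Classical Tools}
Below, $C$ is an absolute constant, and $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d.\ uniform signs independent of everything else. The covering number $N(u,\calH,P)$ is the least number of closed $L^2(P)$ balls of radius $u$, with arbitrary centers, needed to cover $\calH$.

\begin{enumerate}
\item[(T1)] \textit{Symmetrization} \citep[Lemma 6.4.2]{versh}. If $\xi_1,\dots,\xi_n$ are independent, with possibly different laws, and $\calH$ is uniformly bounded, then
\[
\E\sup_{h\in\calH}\Big|\sum_{t=1}^n\{h(\xi_t)-\E h(\xi_t)\}\Big|\le2\,\E\sup_{h\in\calH}\Big|\sum_{t=1}^n\varepsilon_th(\xi_t)\Big|.
\]
\item[(T2)] \textit{VC classes} \citep[Theorems 8.3.18 and 8.3.23]{versh}. Let $\calG$ be a class of $\{0,1\}$-valued functions of VC dimension at most $v$, and let $P$ be a probability measure. Then $N(u,\calG,P)\le(2/u)^{Cv}$ for $0<u<1$. Also $\E\sup_{g\in\calG}|P_mg-Pg|\to0$, where $P_m$ is the empirical measure of $m$ i.i.d.\ draws from $P$.
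\item[(T3)] \textit{Dudley's bound} \citep[Theorem 8.1.3]{versh}. Let $P_m$ be the empirical measure of fixed points $z_1,\dots,z_m$. If $\calH=-\calH$ and $P_mh^2\le s^2$ for all $h\in\calH$, then
\[
\E\sup_{h\in\calH}\Big|\sum_{i=1}^m\varepsilon_ih(z_i)\Big|\le C\sqrt m\int_0^s\sqrt{\log N(u,\calH,P_m)}\,du.
\]
\item[(T4)] \textit{Martingale central limit theorem} \citep[Corollary 3.1]{hh}. Let $(\zeta_t)$ be square-integrable martingale differences for $(\calF_t)$. Suppose that, in probability and for every $\epsilon>0$,
\[
\frac1n\sum_{t=1}^n\E[\zeta_t^2\mid\calF_{t-1}]\to1,\qquad
\frac1n\sum_{t=1}^n\E[\zeta_t^2\1\{|\zeta_t|>\epsilon\sqrt n\}\mid\calF_{t-1}]\to0.
\]
Then $n^{-1/2}\sum_{t=1}^n\zeta_t\Rightarrow\mathcal N(0,1)$.
\end{enumerate}

\section{The Estimator and Its Asymptotic Normality}

We now recall the estimator of WBS. Fix any $\wh\pi_0\in\Pi$, and for $n\ge1$ let
\begin{equation}\label{eq:ewm}
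\wh\pi_n\in\arg\max_{\pi\in\Pi}\sum_{t=1}^nw_t\wt Y_t(\pi),
\end{equation}
with ties broken in any $\calF_n$-measurable way. The objective takes finitely many values, so the maximum is attained. WBS use the weights $t^{-\alpha}$, which give the same maximizers. Given estimates $\wh\sigma_t$ of $\sigma_t:=\sigma_t(\wh\pi_{t-1})$, set
\[
\wh\Sigma_n:=\sum_{t=1}^n\wh\sigma_t^{-1},\qquad
\wh\theta_n:=\frac1{\wh\Sigma_n}\sum_{t=1}^n\wh\sigma_t^{-1}\,\wt Y_t(\wh\pi_{t-1},q).
\]

\begin{theorem}[WBS, Theorem 4.1]\label{thm:clt}
Let Assumptions~\ref{ass:obs}--\ref{ass:var} hold. Suppose that $\wh\sigma_t$ is $\calF_{t-1}$-measurable, that $\wh\sigma_t\ge\kappa_t$ for some constants $\kappa_t>0$, and that $\wh\sigma_t/\sigma_t\to1$ almost surely. Then
\[
\frac{\wh\Sigma_n}{\sqrt n}\big(\wh\theta_n-\theta^\ast\big)\Rightarrow\mathcal N(0,1).
\]
In particular, for $\gamma\in(0,1)$ and the standard normal quantile $z_{1-\gamma/2}$, the interval with endpoints $\wh\theta_n\pm z_{1-\gamma/2}\sqrt n/\wh\Sigma_n$ contains $\theta^\ast$ with probability tending to $1-\gamma$.
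\end{theorem}

The proof is in Appendix~\ref{app:clt}. It writes the studentized error as a martingale, to which (T4) applies, minus the bias $n^{-1/2}\sum_{t\le n}\wh\sigma_t^{-1}\Reg(\wh\pi_{t-1})$. Since $\wh\sigma_t^{-1}=O(t^{-\alpha/2})$ almost surely, the bias vanishes once the expected regret is $o(t^{(\alpha-1)/2})$. We establish this next.

\section{Faster Regret by Rejection Sampling}

\begin{theorem}[WBS, Theorem 5.1]\label{thm:regret}
Under Assumptions~\ref{ass:obs}--\ref{ass:floor}, $\E[\Reg(\wh\pi_n)]=o(n^{(\alpha-1)/2})$.
\end{theorem}

We deduce the theorem from three lemmas, which hold under the same assumptions and are proved in Appendix~\ref{app:lemmas}. Define
\[
r_t:=\frac{w_t}{p_t(A_t\mid X_t)}\in[0,1],\qquad S_n:=\sum_{t=1}^nw_t,\qquad
M_n(h):=\sum_{t=1}^n\big\{r_th(Z_t)-Kw_t\,Qh\big\}.
\]
For i.i.d.\ draws $\xi_1,\xi_2,\dots$ from $Q$, denote the ordinary Rademacher complexity by
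\[
\calR_m(\calH):=\E\sup_{h\in\calH}\Big|\sum_{i=1}^m\varepsilon_ih(\xi_i)\Big|,\qquad \calR_0(\calH):=0.
\]
The first lemma is the main step. It bounds the fluctuations of $n$ adaptive rounds by those of about $KS_n$ rounds of a uniformly randomized experiment.

\begin{lemma}[Reduction to i.i.d.\ data]\label{lem:thin}
There is a random variable $\nu_n\in\{0,\dots,n\}$ with mean $KS_n$ such that, for every uniformly bounded class $\calH$ of functions on $\calZ$,
\[
\E\sup_{h\in\calH}|M_n(h)|\le2\,\E\big[\calR_{\nu_n}(\calH)\big].
\]
\end{lemma}

The second is the familiar equicontinuity of VC classes under i.i.d.\ sampling. Let
\[
f_\pi(x,a,y):=y\,\1\{\pi(x)=a\},\qquad \calH_\delta:=\{f_\pi-f_\rho:\pi,\rho\in\Pi,\ d(\pi,\rho)<\delta\}.
\]

\begin{lemma}[The i.i.d.\ bound]\label{lem:iid}
The space $(\Pi,d)$ is totally bounded. For each $\eta>0$ there are $\delta>0$ and $L<\infty$ such that $\calR_m(\calH_\delta)\le\eta\sqrt m+L$ for all $m\ge0$.
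\end{lemma}

The third is deterministic.

\begin{lemma}[A basic inequality]\label{lem:basic}
For each $\delta>0$ there are $\pi_1,\dots,\pi_k\in\Pi$ and $\Delta>0$ with the following property. For every function $D:\Pi\to\mathbb R$ and every maximizer $\wh\pi$ of $V+D$ over $\Pi$,
\[
\Reg(\wh\pi)\le4\sup_{d(\pi,\rho)<\delta}|D(\pi)-D(\rho)|+\frac4\Delta\max_{j\le k}D(\pi_j)^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Fix $\eta>0$. Take $\delta$ and $L$ from Lemma~\ref{lem:iid}, and then $\pi_1,\dots,\pi_k$ and $\Delta$ from Lemma~\ref{lem:basic}. None of these depends on $n$.

We have $r_tf_\pi(Z_t)=w_t\wt Y_t(\pi)$ and $K\,Qf_\pi=V(\pi)$. So \eqref{eq:ewm} says that $\wh\pi_n$ maximizes $V(\pi)+M_n(f_\pi)/S_n$. Since $M_n$ is linear, Lemma~\ref{lem:basic} gives
\[
\Reg(\wh\pi_n)\le\frac4{S_n}\sup_{h\in\calH_\delta}|M_n(h)|+\frac4{\Delta S_n^2}\sum_{j=1}^kM_n(f_{\pi_j})^2.
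\]
By Lemmas~\ref{lem:thin} and~\ref{lem:iid}, the supremum has expectation at most $2\E[\eta\sqrt{\nu_n}+L]\le2\eta\sqrt{KS_n}+2L$. By \eqref{eq:ipw}, $M_n(f_\pi)$ is a martingale, and $r_tf_\pi(Z_t)\in[0,1]$, so
\[
\E\big[M_n(f_\pi)^2\big]\le\sum_{t=1}^n\E\big[r_t^2f_\pi(Z_t)^2\big]\le\sum_{t=1}^n\E\big[r_tf_\pi(Z_t)\big]=S_nV(\pi)\le S_n.
\]
Therefore
\[
\sqrt{S_n}\;\E[\Reg(\wh\pi_n)]\le8\eta\sqrt K+\frac{8L+4k/\Delta}{\sqrt{S_n}}.
\]
As $S_n\ge cn^{1-\alpha}\to\infty$ and $\eta$ was arbitrary, $\E[\Reg(\wh\pi_n)]=o(S_n^{-1/2})=o(n^{(\alpha-1)/2})$.
\end{proof}

\begin{rmk}
The formula $w_t=ct^{-\alpha}$ is used only in the last line. For any deterministic lower bounds $w_t>0$ on the propensities with $S_n\to\infty$, the policy \eqref{eq:ewm} has expected regret $o(S_n^{-1/2})$.
\end{rmk}

\section{Conclusion}

We have proved the central limit theorem of WBS from textbook tools. The simplification comes from the choice of weights: once each round is weighted by its propensity floor, the IPW objective is an average over subsamples, each of which is distributed as a uniformly randomized experiment. WBS also construct estimates $\wh\sigma_t$ that satisfy the hypothesis of Theorem~\ref{thm:clt}, under a further assumption on the logging policies. That is a separate result, and we have not revisited it. Since Lemma~\ref{lem:thin} places no entropy condition on $\calH$, it may also help in carrying other i.i.d.\ learning bounds over to bandit data.

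\appendix

\section{Proof of Theorem~\ref{thm:clt}}
\label{app:clt}

\begin{proof}
Put $\zeta_t:=\wh\sigma_t^{-1}\{\wt Y_t(\wh\pi_{t-1},q)-V(\wh\pi_{t-1})+V(q)\}$, so that
\begin{equation}\label{eq:decomp}
\frac{\wh\Sigma_n}{\sqrt n}\big(\wh\theta_n-\theta^\ast\big)
=\frac1{\sqrt n}\sum_{t=1}^n\zeta_t-\frac1{\sqrt n}\sum_{t=1}^n\frac{\Reg(\wh\pi_{t-1})}{\wh\sigma_t}.
\end{equation}
The random variable $\Lambda:=\sup_tt^{\alpha/2}/\wh\sigma_t$ is almost surely finite, because $\wh\sigma_t>0$, $\wh\sigma_t/\sigma_t\to1$, and $\sigma_t^2\ge c_\sigma t^\alpha$.

\medskip\noindent\textbf{The martingale term.}
By \eqref{eq:ipw}, the score $\wt Y_t(\wh\pi_{t-1},q)$ has conditional mean $V(\wh\pi_{t-1})-V(q)$ given $\calF_{t-1}$. The score, and hence this mean, is at most $1/w_t$ in absolute value. Thus $\zeta_t$ is a martingale difference with
\[
|\zeta_t|\le b_t:=\frac2{w_t\wh\sigma_t}\le\frac2{w_t\kappa_t}.
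\]
Its conditional variance $\sigma_t^2/\wh\sigma_t^2$ tends to one almost surely, which gives the first condition of (T4). Since $b_t$ is $\calF_{t-1}$-measurable, the $t$th summand in the second condition is at most $b_t^2\1\{b_t>\epsilon\sqrt n\}$. But
\[
\max_{t\le n}\frac{b_t}{\sqrt n}\le\frac{2\Lambda}{c}\,n^{(\alpha-1)/2}\to0\quad\text{almost surely},
\]
so almost surely that sum is zero for all large $n$. By (T4), $n^{-1/2}\sum_{t\le n}\zeta_t\Rightarrow\mathcal N(0,1)$.

\medskip\noindent\textbf{The regret term.}
The subtracted term in \eqref{eq:decomp} lies between $0$ and $\Lambda T_n$, where
\[
T_n:=\frac1{\sqrt n}\sum_{t=1}^nt^{-\alpha/2}\Reg(\wh\pi_{t-1}).
\]
By Theorem~\ref{thm:regret}, the $t$th summand has expectation $o(t^{-1/2})$, so $\E T_n\to0$. Hence $T_n\to0$ in probability, and so does $\Lambda T_n$. Slutsky's lemma completes the proof.
\end{proof}

\section{Proofs of the Regret Lemmas}
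\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $[0,1]$ and independent of the entire experiment. Adjoin a point $\partial$ to $\calZ$, extend each function on $\calZ$ by $h(\partial):=0$, and set
\[
Z_t':=\begin{cases}Z_t&\text{if }U_t\le r_t,\\ \partial&\text{otherwise.}\end{cases}
\]
For every bounded $h$ on $\calZ$, integrating out $U_t$ and applying \eqref{eq:ipw} gives
\[
\E\big[h(Z_t')\mid\calF_{t-1},U_1,\dots,U_{t-1}\big]=\E\big[r_th(Z_t)\mid\calF_{t-1}\big]=Kw_t\,Qh.
\]
So the conditional law of $Z_t'$ given $Z_1',\dots,Z_{t-1}'$ is $Kw_tQ+(1-Kw_t)\delta_\partial$, where $\delta_\partial$ is the point mass at $\partial$. This law is not random, and therefore $Z_1',\dots,Z_n'$ are independent. The set $I:=\{t\le n:Z_t'\ne\partial\}$ has size $\nu_n$ with mean $KS_n$. Conditionally on $I$, the variables $(Z_t')_{t\in I}$ are i.i.d.\ with law $Q$.

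Now let $\E_U$ denote integration over $U_1,\dots,U_n$ with the data held fixed. Since $\E_Uh(Z_t')=r_th(Z_t)$,
\[
M_n(h)=\E_U\sum_{t=1}^n\{h(Z_t')-\E h(Z_t')\}\qquad\text{for all }h\in\calH.
\]
Applying Jensen's inequality, then (T1), and finally conditioning on $I$, we get
\[
\E\sup_{h\in\calH}|M_n(h)|
\le\E\sup_{h\in\calH}\Big|\sum_{t=1}^n\{h(Z_t')-\E h(Z_t')\}\Big|
\le2\,\E\sup_{h\in\calH}\Big|\sum_{t\in I}\varepsilon_th(Z_t')\Big|
=2\,\E\big[\calR_{\nu_n}(\calH)\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iid}]
Let $\calG$ consist of the functions $g_\pi(x,a,y):=\1\{\pi(x)=a\}$ for $\pi\in\Pi$. As WBS observe, $\calG$ has VC dimension at most $v$. Indeed, if $\calG$ shatters points $z_i=(x_i,a_i,y_i)$, then some $\rho\in\Pi$ has $\rho(x_i)=a_i$ for all $i$. Then $\1\{\pi(x_i)\ne\rho(x_i)\}=1-g_\pi(z_i)$ takes every pattern as $\pi$ varies, so the $x_i$ are distinct and $\calD$ shatters them. Since $Q(g_\pi-g_\rho)^2=(2/K)\,d(\pi,\rho)^2$, total boundedness follows from (T2).

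Each element of $\calH_\delta$ has the form $y(g_\pi-g_\rho)$ with $0\le y\le1$. Covering $\calG$ at radius $u/2$ by (T2) thus gives $N(u,\calH_\delta,P)\le(4/u)^{2Cv}$ for all $P$ and $0<u\le1$. Let $Q_m$ be the empirical measure of $\xi_1,\dots,\xi_m$, and put $\Gamma_m:=\sup_{g\in\calD}|Q_mg-Qg|$. By (T2), $\Gamma_m\to0$ in probability. As $(f_\pi-f_\rho)^2\le\1\{\pi(x)\ne\rho(x)\}$, every $h\in\calH_\delta$ has $Q_mh^2\le\min\{1,\delta^2+\Gamma_m\}$. Applying (T3) conditionally on the sample,
\[
\frac{\calR_m(\calH_\delta)}{\sqrt m}\le\E\,J\big(\sqrt{\delta^2+\Gamma_m}\big),\qquad
J(s):=C\int_0^{\min\{s,1\}}\sqrt{2Cv\log(4/u)}\,du.
\]
The function $J$ is bounded and continuous, so the expectation tends to $J(\delta)$. Since $J(0)=0$, we can choose $\delta>0$ with $J(\delta)<\eta$. Then there is an $L$ such that $\calR_m(\calH_\delta)\le\eta\sqrt m$ for all $m\ge L$. For $m<L$ we have $\calR_m(\calH_\delta)\le m\le L$.
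\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By total boundedness, partition $\Pi$ into nonempty cells $\Pi_1,\dots,\Pi_k$ of diameter less than $\delta$, and pick $\pi_j\in\Pi_j$. Call $V^\ast-\sup_{\Pi_j}V$ the \textit{gap} of cell $j$. Let $\Delta$ be the smallest positive gap, or $1$ if all gaps are zero.

Given $D$ and $\wh\pi$, write
\[
R:=\Reg(\wh\pi),\qquad\omega:=\sup_{d(\pi,\rho)<\delta}|D(\pi)-D(\rho)|,\qquad b:=\max_{j\le k}|D(\pi_j)|.
\]
Since $\wh\pi$ maximizes $V+D$,
\begin{equation}\label{eq:opt}
V(\rho)-V(\wh\pi)\le D(\wh\pi)-D(\rho)\qquad\text{for all }\rho\in\Pi.
\end{equation}
If $R<\Delta$, the cell containing $\wh\pi$ has gap at most $R$, hence gap zero. Taking the supremum in \eqref{eq:opt} over that cell gives $R\le\omega$.

If $R\ge\Delta$, take the supremum in \eqref{eq:opt} over all of $\Pi$. Because $|D|\le\omega+b$ everywhere,
\[
R\le2\omega+2b\le2\omega+\frac\Delta2+\frac{2b^2}\Delta\le2\omega+\frac R2+\frac{2b^2}\Delta.
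\]
In both cases $R\le4\omega+4b^2/\Delta$.
\end{proof}

\end{document}
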